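\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\textbf{Unique equilibria and profitable coalitions in the
no-information Showcase Showdown game}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $n$-player \emph{Showcase Showdown} game with unlimited uniform
spins when no player sees the spins of another. Each of the three payoff
variants of Bay\'on et al.\ has exactly one Nash equilibrium among all
randomized stopping rules, and it is coalition-proof. In the zero-sum variant,
a proper coalition can make a joint profit against equilibrium play if and only
if its size exceeds an explicit number $s_n\sim n/(e-1)$. As a result, the
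equilibrium threshold guarantees a non-negative expected payoff for $n\le 6$,
while for $n\ge7$ no strategy does. That equilibrium is nevertheless strong for
every $n$ if coalitions have neither side payments nor a common lottery.
\end{abstract}

\section{Introduction}

In the Showcase Showdown round of the television program ``The Price is
Right'', contestants add up spins of a wheel and try to come closest to one
dollar without going over. In the continuous model the spins are uniform on
$[0,1]$, and a player whose total passes $1$ scores nothing. Equilibria of this
model are known. Are there any others, and is a player who follows one protected
against rivals who act together?

Coe and Butterworth \cite{Coe} and Tenorio and Cason \cite{Ten} analyzed the
televised game. Mazalov and Ivashko \cite{Maz} found an equilibrium of the
continuous $n$-player game with unlimited spins and no information, in which the
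smallest overshoot wins if everybody passes $1$. Seregina, Ivashko and Mazalov
\cite{Ser} treated further versions, with and without information.

Zhao \cite{Zhao} studied the sequential game under the name of continuous
blackjack. He also showed that the winning probability against fixed or random
thresholds is maximized by a single threshold, and determined the direction in
which it moves with each rival's fixed threshold
\cite[Remark 3.3, Proposition 3.1]{Zhao}.

The closest work is that of Bay\'on, Fortuny Ayuso, Grau, Oller-Marc\'en and
Ruiz \cite{Bay}. They construct a Nash equilibrium in each of three
no-information games: one with an external payer (Game II.1), a zero-sum one
(Game II.2), and one in which a designated player wins all draws (Game II.3).
For $n>2$ they conjecture that these equilibria are unique and coalition-proof.
For the two constant-sum games they also conjecture that the equilibria are
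strong and that each threshold guarantees its equilibrium payoff
\cite[Remarks 5, 6, 9 and Section 7]{Bay}.

Similar questions have been studied for Guts poker. Castronova, Chen and Zumbrun
\cite{Guts} showed that, for every $n\ge3$, its symmetric threshold is safe
against rivals who all play alike but not against general coalitions. Babyak et
al.\ \cite{Bab} compare coalitions with and without shared randomness, a
distinction that matters here too.

We decide all the conjectures of \cite{Bay} just listed. Throughout, players may
make agreements before the game but cannot communicate during it. Our main
contributions are the following.
\begin{itemize}
\item[(A)] For every $n\ge2$, each of the three games has exactly one Nash
equilibrium among all randomized stopping rules, and it is coalition-proof
(Proposition \ref{prop:unique} and Corollary \ref{cor:cp}).
\item[(B)] In Game II.2 with $n\ge3$, a coalition of $s<n$ players can make a
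joint profit against equilibrium play if and only if $s>s_n$, where $s_n$ is
given by \eqref{eq:sn} (Proposition \ref{prop:size}). We have $s_n>n/2$ and
$s_n\sim n/(e-1)$. The conjectured guarantee is true for $n\le6$ and false for
every $n\ge7$ (Corollary \ref{cor:six}).
\item[(C)] For every $n\ge2$, the equilibrium of Game II.2 is strong against
deviations without side payments or a common lottery (Proposition
\ref{prop:strong}). If a lottery is allowed, it is strong exactly for $n\le6$.
\item[(D)] In Game II.3 both thresholds increase strictly with $n$, which is
Conjecture 1 of \cite{Bay}. For $n\ge3$ the equilibrium is not strong and no
player can guarantee his equilibrium payoff (Propositions \ref{prop:mono} and
\ref{prop:adv}).
\end{itemize}

Section 2 describes the games and Section 3 compares arbitrary strategies with
thresholds. Section 4 proves uniqueness. Sections 5 and 6 deal with Games II.2
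and II.3, and Section 7 lists some remaining questions.

\section{The no-information game}

There are $n\ge2$ players. Each one adds up independent spins, uniform on
$[0,1]$, and spins at least once. His \emph{score} is his total when he stops,
or $0$ if the total passes $1$. A \emph{strategy} is any stopping rule based on
his own spins and on private randomization. We identify strategies whose scores
have the same law. This law has a density on $(0,1]$, so ties at a positive
score have probability zero.

The player with the highest positive score receives $1$ and the others receive
$0$. If all scores are $0$ there is a \emph{draw}, and player $i$ receives
$c_i$, where $c_i\ge0$ and $\sum_i c_i\le1$. (Alpern and Howard \cite{Alp} use
such a consolation prize to unify versions of the silent duel.) We write $U_i$
for the expected payoff of player $i$.

The \emph{threshold} $\tau\in[0,1]$ is the strategy that stops as soon as the
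total is at least $\tau$. By \cite[Lemma 2]{Bay}, its score $\xi_\tau$ has
distribution function
\[
F_\tau(t)=1-e^\tau\bigl(1-\max(t,\tau)\bigr),\qquad 0\le t\le1 .
\]
Put $\PP(\tau)=F_\tau(0)=1-e^\tau(1-\tau)$. The three variants, with the
equilibria found in \cite[Propositions 5--7]{Bay}, are these.
\begin{itemize}
\item \textsc{Game II.1}: all $c_i=0$. Everybody uses a threshold $\alpha_n$.
\item \textsc{Game II.2}: all $c_i=1/n$. The \emph{zero-sum payoff} used in
\cite{Bay} is $(nU_i-1)/(n-1)$. Everybody uses the threshold $\gamma_n$ defined
by
\begin{equation}\label{eq:gamma}
\Gamma_n(\gamma_n)=1,\qquad
\Gamma_n(x):=\PP(x)^{n-1}\bigl(1+(n-1)e^x\bigr).
\end{equation}
The function $\Gamma_n$ is increasing, and $\gamma_n$ increases with $n$
\cite[Lemma 8]{Bay}.
\item \textsc{Game II.3}: $c_n=1$ and all other $c_i=0$. Player $n$ uses a
threshold $\delta_n$ and the others use a threshold $\epsilon_n<\delta_n$.
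\end{itemize}

A strategy \emph{guarantees} a payoff if it yields at least that much in
expectation against all strategies of the rivals. A deviation by a coalition is
\emph{independent} if each member simply adopts a new strategy. It is
\emph{correlated} if the members choose their strategies by a common lottery
before the game. Following Aumann \cite{Aum}, an equilibrium is \emph{strong}
against a class of deviations if none of them benefits every member of the
deviating coalition.

\emph{Coalition-proofness} is defined recursively \cite{BPW}. With one player it
means optimality. With more, a profile of strategies is \emph{self-enforcing} if
its restriction to each proper coalition is coalition-proof in the game obtained
by fixing the other strategies. It is coalition-proof if it is self-enforcing
and no self-enforcing profile is better for all players.

\section{Arbitrary strategies and threshold strategies}

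For a bounded measurable function $h$ on $[0,1]$, put
\[
\phi_h(x)=h(x)-xh(0)-\int_x^1h(t)\,dt .
\]
This is the expected loss from one more spin at total $x$, as in the one-stage
look-ahead rule of \cite{Maz,Bay}.

\begin{lem}\label{lem:rho}
For every strategy, with score $\xi$, there is a function $\rho$ with
$0\le\rho(x)\le e^x$ such that, for all bounded measurable $h$,
\begin{equation}\label{eq:rho}
\EE h(\xi)=\int_0^1h(x)\,dx-\int_0^1\phi_h(x)\rho(x)\,dx .
\end{equation}
For the threshold $\tau$ it is $\rho_\tau(x)=e^x\mathbf 1_{x<\tau}$.
\end{lem}
\begin{proof}
Assign to each Borel subset of $(0,1]$ the expected number of spins taken from a
total in that set. The sum of $k$ spins has density $x^{k-1}/(k-1)!$ on $[0,1]$.
Hence this measure has a density $\rho\le e^x$, equal to $\rho_\tau$ for the
threshold $\tau$. After the first spin, $h$ of the current score has mean
$\int_0^1h$. Each further spin from $x$ changes it by $-\phi_h(x)$ on average.
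The expected number of spins is finite, so we may add up these changes.
\end{proof}

Define the \emph{greed} of a strategy as the number $\tau\in[0,1]$ with
$e^\tau=1+\int_0^1\rho$. It is the threshold with the same expected number of
spins.

\begin{lem}\label{lem:dom}
Let $\xi$ be the score of a strategy with greed $\tau$. Suppose that
\begin{equation}\label{eq:order}
h(0)\le h(x)\le h(\tau)\le h(y)\qquad\text{whenever }0\le x\le\tau\le y\le1 .
\end{equation}
Then $\EE h(\xi)\le\EE h(\xi_\tau)$. In particular, the distribution function of
$\xi$ is at least $F_\tau$.
\end{lem}
\begin{proof}
This is the usual rearrangement argument. The difference
\[
\phi_h(x)-\phi_h(\tau)=h(x)-h(\tau)+\int_\tau^x\bigl(h(t)-h(0)\bigr)dt
\]
is non-positive for $x<\tau$ and non-negative for $x>\tau$. So is
$\rho-\rho_\tau$, which has integral $0$. Thus
$\int\phi_h(\rho-\rho_\tau)\ge0$. For the last claim take
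$h=\mathbf 1_{(t,1]}$.
\end{proof}

Let $H_i$ be the distribution function of the best score among the rivals of
player $i$. It is continuous on $[0,1]$. His payoff is $\EE h(\xi)$, where $\xi$
is his score, $h(0)=c_iH_i(0)$, and $h=H_i$ on $(0,1]$. The next lemma adds
uniqueness among all strategies to \cite[Proposition 1]{Bay}.

\begin{lem}\label{lem:br}
The function
\begin{equation}\label{eq:phi}
\phi_i(x)=H_i(x)-c_ixH_i(0)-\int_x^1H_i(t)\,dt
\end{equation}
is non-decreasing. If $H_i(0)<1$, it has a single zero, which lies in $(0,1)$,
and this threshold is the only best response of player $i$.
\end{lem}
\begin{proof}
For $x<y$ we have
$\phi_i(y)-\phi_i(x)\ge(y-x)\bigl(H_i(x)-c_iH_i(0)\bigr)\ge0$. Let $H_i(0)<1$.
Then $\phi_i(0)<0<\phi_i(1)$. At a zero $x$ we have $H_i(x)>c_iH_i(0)$, since
equality would give $\phi_i(x)=(1-x)H_i(x)-\int_x^1H_i<0$. So there is only one
zero $\tau$. The expression \eqref{eq:rho} is maximal only if $\rho=\rho_\tau$
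almost everywhere, and $\rho$ determines the law of the score.
\end{proof}

We will often use two ratios. For $0<a\le1$,
\begin{equation}\label{eq:Q}
Q_a(t):=\frac{F_a(t)}{\PP(a)}=1+\frac{\max(t-a,0)}{e^{-a}-1+a}
\quad\text{is non-increasing in }a .
\end{equation}
For $0<b\le t\le1$,
\begin{equation}\label{eq:ratio}
\frac{F_a(t)}{F_a(b)}=1+\frac{t-b}{e^{-a}-1+b}
\quad\text{is non-decreasing in }a\in[0,b],\text{ and so at most }Q_b(t).
\end{equation}
Note also that $\PP'(x)=xe^x$ and that $\PP(x)/(xe^x)=1-(1-e^{-x})/x$ is
increasing. Hence $\PP(x)/x$ and $\PP(x)e^{-x}$ are increasing as well.

\section{Uniqueness of the Nash equilibrium}

\begin{prop}\label{prop:unique}
Suppose that the $c_i$ take at most two values, as they do in Games II.1, II.2
and II.3. Then there is exactly one Nash equilibrium. It consists of thresholds
$\tau_i\in(0,1)$, and $\tau_i<\tau_j$ if and only if $c_i<c_j$. The same holds
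for the game left to any non-empty set of players when the others are fixed at
thresholds in $(0,1)$.
\end{prop}
\begin{proof}
\emph{Existence.} Payoffs are continuous in the thresholds. By \eqref{eq:rho},
the derivative of $U_i$ in the player's own threshold $x$ is $-e^x\phi_i(x)$, so
$U_i$ is quasi-concave in $x$. Kakutani's theorem gives an equilibrium among
thresholds. By Lemma \ref{lem:dom} it is an equilibrium among all strategies.

\emph{Every equilibrium consists of thresholds in $(0,1)$.} If some player is
fixed, Lemma \ref{lem:br} applies to all the others. Otherwise choose $j$ with
$c_j<1$. In equilibrium he does not score $0$ almost surely. This follows from
Lemma \ref{lem:br} if $H_j(0)<1$, and if $H_j(0)=1$ a single spin would earn him
$1>c_j$. Thus Lemma \ref{lem:br} applies to every other player, and then also to
$j$.

\emph{Order of the thresholds.} Let two non-fixed players $i,j$ use thresholds
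$a\le b$. Let $K$ be the product of the distribution functions of the other
$n-2$ players, so that $K(0)>0$. Dividing $\phi_i(a)=0$ by $\PP(b)$, and
$\phi_j(b)=0$ by $F_a(b)$, gives
\begin{align*}
K(a)&=c_iaK(0)+\int_a^bK+\int_b^1KQ_b,\\
K(b)&=\frac{c_jbK(0)}{Q_a(b)}+\int_b^1K\frac{F_a}{F_a(b)}
\le c_jbK(0)+\int_b^1KQ_b .
\end{align*}
If $a=b$, the two equations give $c_i=c_j$. If $a<b$, subtract them and use
$K(b)\ge K(a)$ and $K\ge K(0)$ to obtain $(1-c_j)(b-a)\le(c_j-c_i)a$. This forces
$c_i<c_j$, because $c_j\le c_i$ would imply $c_j\le1/2$.

\emph{Uniqueness.} By Lemma \ref{lem:br} we may assume that at least two players
are not fixed. Among them, let $l\ge1$ have the smallest draw prize $c\le1/2$
and threshold $a$. The other $m\ge0$ have prize $c'>c$ and threshold $b>a$. Now
let $K$ be the product of the distribution functions of the fixed players. The
equilibrium conditions are
\begin{align*}
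\Phi_1(a,b)&:=K(a)-caK(0)-\int_a^1KQ_a^{l-1}Q_b^m=0,\\
\Phi_2(a,b)&:=K(b)-\frac{c'bK(0)}{Q_a(b)^l}
-\int_b^1K\Bigl(\frac{F_a}{F_a(b)}\Bigr)^lQ_b^{m-1}=0,
\end{align*}
where the second is absent if $m=0$.

By \eqref{eq:Q}, $\Phi_1$ is non-decreasing in $b$. It is strictly increasing in
$a$, since raising $a$ by $d$ lowers the integral by at least $dK(0)$. This
settles the case $m=0$. By \eqref{eq:Q} and \eqref{eq:ratio}, $\Phi_2$ is
non-increasing in $a\in(0,b]$. Moreover,
\[
Q_a(b)^l\,\Phi_2(a,b)=K(b)Q_a(b)^l-c'bK(0)-\int_b^1KQ_a^lQ_b^{m-1}
\]
is strictly increasing in $b\in[a,1]$: the first term is, and the rest is
non-decreasing. (These are the signs found in \cite{Zhao} when draws pay
nothing.)

Suppose that $(a,b)$ and $(a',b')$ are solutions with $b<b'$. The first equation
gives $a'\le a$. Then $\Phi_2(a',b')\ge\Phi_2(a,b')>0$, a contradiction. So all
solutions have the same $b$, and the first equation determines $a$.
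\end{proof}

\begin{cor}\label{cor:cp}
The equilibria of Games II.1, II.2 and II.3 are coalition-proof for all $n\ge2$.
\end{cor}
\begin{proof}
Fix the players outside a set $S$ at their equilibrium thresholds. We show by
induction on $|S|$ that the equilibrium restricted to $S$ is coalition-proof in
the resulting game. The case $|S|=1$ is clear. For larger $S$ the restriction is
self-enforcing by induction. Every self-enforcing profile is a Nash equilibrium,
so by Proposition \ref{prop:unique} there is no other.
\end{proof}

\section{Game II.2: Coalitions in the zero-sum game}

Unless stated otherwise, $n\ge3$ in this section. We abbreviate
\[
\gamma=\gamma_n,\qquad E=e^\gamma,\qquad F=F_\gamma,\qquad p=\PP(\gamma),\qquad
q=1-p=E(1-\gamma).
\]

\subsection{The critical size}

Define
\[
A=\frac pE=\gamma-1+e^{-\gamma},\qquad \eta=\gamma-1+\gamma e^{-\gamma},\qquad
B=2\gamma-1+\frac{2\eta}{n-2},
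\]
and
\begin{equation}\label{eq:sn}
s_n=1+\frac AB\Bigl(\frac n{B-A}-1\Bigr).
\end{equation}

\begin{lem}\label{lem:const}
We have
\begin{equation}\label{eq:mom}
E\int_\gamma^1(1-t)F^{n-2}dt=\frac{\gamma p^{n-1}}n,\qquad
E\int_\gamma^1(1-t)^2F^{n-3}dt=\frac{(B-\gamma^2)p^{n-2}}n .
\end{equation}
Moreover $0<A<B<\gamma$, $E>2$ and $2nq>3p$. If $n\ge7$, then $\gamma>0.84$ and
$p>0.6$.
\end{lem}
\begin{proof}
Using $p^{1-n}=1+(n-1)E$, which is \eqref{eq:gamma}, direct integration gives
\begin{align*}
\int_p^1(1-y)y^{n-2}dy&=\frac{p^{n-1}}n(E-q),\\
\int_p^1(1-y)^2y^{n-3}dy&=\frac{p^{n-2}}n\Bigl(\frac{2(pE-q)}{n-2}-q^2\Bigr).
\end{align*}
Now \eqref{eq:mom} follows from the substitution $y=F(t)$, because
$E-q=\gamma E$ and $pE-q=\eta E^2$. Since $(1-t)/F(t)<(1-\gamma)/p$ for
$t>\gamma$, \eqref{eq:mom} gives $0<B-\gamma^2<\gamma(1-\gamma)$. Also
$0<A<\gamma^2/2$.

As $\Gamma_3(\log2)=5(2\log2-1)^2<1$, we have $E>2$. Hence
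\[
nq/p>(n-1)\log(1/p)=\log\bigl(1+(n-1)E\bigr)>\log5>3/2 .
\]
Finally, $0.6<\PP(0.84)<0.63$ and $\Gamma_7(0.84)<15\cdot0.63^6<1$.
\end{proof}

\begin{lem}\label{lem:sn}
We have $s_n>n-1$ for $3\le n\le6$, and $s_n<n-1$ for $n\ge7$. Moreover
$s_n>n/2$ for all $n\ge3$, and $s_n/n\to1/(e-1)$.
\end{lem}
\begin{proof}
The expressions $A$ and $B$ increase with $\gamma$, while \eqref{eq:sn}
increases with $A$ and decreases with $B$. For $n\le6$, the enclosures
$x_0<\gamma_n<x_1$ below therefore give the claim.
\[
\begin{array}{c|cc|cc|ccc}
n&x_0&x_1&\Gamma_n(x_0)\approx&\Gamma_n(x_1)\approx&A>&B<&s_n>\\\hline
3&0.73&0.74&0.996&1.075&0.2119&0.6662&2.78\\
4&0.77&0.78&0.953&1.061&0.2330&0.6976&3.54\\
5&0.80&0.81&0.939&1.076&0.2493&0.7336&4.16\\
6&0.826&0.827&0.987&1.003&0.2637&0.7484&5.009
\end{array}
\]
Let $n\ge7$ and $\omega=2\gamma-1>0.68$. The inequalities $A\le0.4\,\omega$ and
$\eta\ge0.74A$ hold at $\gamma=0.84$, where $A=0.2717\ldots$ and
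$\eta=0.2026\ldots$. They persist on $[0.84,1]$, because $dA/d\gamma<0.8$ and
$d\eta/d\gamma\ge1$. Thus
\begin{align*}
(B-A)\bigl((n-2)B+A\bigr)
&>(n-2)\omega(\omega-A)+(\omega-A)(2\eta+A)+2\eta\omega\\
&\ge\bigl((n-2)\cdot0.68\cdot1.5+0.408\cdot2.48+1.48\cdot0.68\bigr)A>nA,
\end{align*}
which says that $s_n<n-1$.

For all $n\ge3$, the inequalities $A<B<\gamma$ give
\[
\frac{s_n}n>\frac A{\gamma(\gamma-A)}
=\frac12+\frac12\coth\frac\gamma2-\frac1\gamma>\frac12 .
\]
Since $p^{n-1}\ge1/(en)$, we have $\gamma_n\to1$. So $A\to1/e$ and $B\to1$,
which gives the limit.
\end{proof}

\subsection{The best plan of a coalition}

Consider a coalition of $s$ players, $1\le s\le n-1$, and let the $r=n-s$
\emph{outsiders} use the threshold $\gamma$. All outsiders have the same
expected payoff $W$, and the coalition receives $1-rW$ in total. So it makes a
joint profit exactly when $W<1/n$.

Let $\mu$ be the measure with an atom of mass $p^r/n$ at $0$ and density
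$EF^{r-1}$ on $[\gamma,1]$. If the members use thresholds
$\tau_1,\dots,\tau_s$, then
\begin{equation}\label{eq:W}
W=W(\tau_1,\dots,\tau_s)=\int\prod_{j=1}^sF_{\tau_j}\,d\mu .
\end{equation}
The same formula holds for arbitrary strategies, with their distribution
functions. By Lemma \ref{lem:dom}, \emph{replacing each member's strategy by the
threshold equal to its greed does not increase $W$}. A correlated deviation only
averages values of $W$. It therefore suffices to minimize \eqref{eq:W}. This
function is continuously differentiable, and we differentiate it by means of
\begin{equation}\label{eq:dF}
\partial_\tau F_\tau(t)=\tau e^\tau\quad(t<\tau\text{ or }t=0),\qquad
\partial_\tau F_\tau(t)=-(1-t)e^\tau\quad(t>\tau).
\end{equation}

\begin{lem}\label{lem:shape}
Let $I$ be one of $[0,1]$, $[0,\gamma]$, $[\gamma,1]$. At a minimum of $W$ on
$I^s$, at most one coordinate is less than $\gamma$, and all coordinates in
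$[\gamma,1]$ are equal. Moreover, $W\ge1/n$ on $[0,\gamma]^s$ and on
$[\gamma,1]^s$.
\end{lem}
\begin{proof}
No coordinate of a minimum is $0$, since the partial derivative there is
negative.

Suppose that two coordinates satisfy $0<a\le b<\gamma$. Lower $e^a$ and raise
$e^b$ by the same small amount. On $[\gamma,1)$ the product
$F_aF_b=1-(e^a+e^b)(1-t)+e^ae^b(1-t)^2$ strictly decreases. The product
$\PP(a)\PP(b)$ does not increase, because the derivative of $\log\PP(x)$ with
respect to $e^x$ is $x/\PP(x)$, which is decreasing. So $W$ strictly decreases,
a contradiction.

Suppose that two coordinates satisfy $\gamma\le a<b$. Let $K$ be the product of
the other $s-2$ factors in \eqref{eq:W}, and put $d\nu=K\,d\mu$ and
$M=\nu([0,a))$. At a minimum, $\partial_aW\ge0\ge\partial_bW$. That is,
\begin{gather*}
aM\ge\int_a^b(1-t)\,d\nu+\int_b^1(1-t)Q_b\,d\nu,\\
\int_b^1(1-t)F_a\,d\nu\ge b\,\PP(a)M+b\int_a^bF_a\,d\nu .
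\end{gather*}
Multiply the first inequality by $F_a(b)$, and apply \eqref{eq:ratio} and the
second. This gives
\[
\bigl(aF_a(b)-b\,\PP(a)\bigr)M\ge\int_a^b\bigl((1-t)F_a(b)+bF_a(t)\bigr)d\nu
\ge\PP(a)\,\nu([a,b]).
\]
The coefficient of $M$ equals $(b-a)(e^a-1)$. With $N=EK(a)F(a)^{r-1}>0$, we have
$\nu([a,b])\ge N(b-a)$ and
\[
M\le N(p/E+a-\gamma)=N(a-1+1/E)<N(a-1/2).
\]
Therefore $\PP(a)<(e^a-1)(a-1/2)$, which means $2a<e^a-1$. This is false on
$[0,1]$, and the first assertion follows.

A single deviator gets at most $1/n$, and the other players share the rest
equally. Hence $W(\tau,\gamma,\dots,\gamma)\ge1/n$ for all $\tau$, which covers
the minimum on $[0,\gamma]^s$. The minimum on $[\gamma,1]^s$ has equal
coordinates. Since $d\pi=nF^sd\mu$ is a probability measure, Jensen's inequality
gives
\[
nW(\tau,\dots,\tau)=\int\Bigl(\frac{F_\tau}F\Bigr)^sd\pi
\ge\Bigl(\int\frac{F_\tau}F\,d\pi\Bigr)^s
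=\bigl(nW(\tau,\gamma,\dots,\gamma)\bigr)^s\ge1 .\qedhere
\]
\end{proof}

It remains to study one cautious member, with threshold $\sigma\le\gamma$,
together with $k=s-1\ge1$ bold ones, with threshold $\tau\ge\gamma$. Note that
$r+k=n-1$. Put
\[
P=\PP(\tau),\quad u=(P/p)^k,\quad z=E-e^\sigma,\quad C=p^{n-1}/n,\quad
D=n+A+(k-1)B .
\]
As $F_\sigma=F+z(1-t)$ on $[\gamma,1]$, formula \eqref{eq:W} gives
\begin{equation}\label{eq:split}
W(\sigma,\tau,\dots,\tau)-\frac1n
=\Delta-Lz+Cu\bigl(\PP(\sigma)-p+\gamma z\bigr),
\end{equation}
where
\[
\Delta=W(\gamma,\tau,\dots,\tau)-\frac1n,\qquad
L=\gamma Cu-E\int_\gamma^1(1-t)F^{r-1}F_\tau^k\,dt .
\]
We regard $\Delta$ and $L$ as functions of $u\ge1$. The next lemma bounds them
on the whole range without loss at $u=1$. This is what makes the criterion
exact.

\begin{lem}\label{lem:bounds}
For all $\tau\in[\gamma,1]$,
\[
L\le\frac{CB}\gamma(u-1),\qquad
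\Delta\ge\frac{pCD}{2k\gamma^2}\,\frac{(u-1)^2}u .
\]
In each inequality the ratio of the two sides tends to $1$ as
$\tau\downarrow\gamma$.
\end{lem}
\begin{proof}
We have $du/d\tau=ku\tau e^\tau/P$. By \eqref{eq:dF}, $\partial_uF_\tau^k$ equals
$p^k$ for $t<\tau$ and $-p^k(1-t)Q_\tau^{k-1}/\tau$ for $t>\tau$. Thus
\[
\frac{dL}{du}=\gamma C-p^kE\int_\gamma^\tau(1-t)F^{r-1}dt
+\frac{p^kE}\tau\int_\tau^1(1-t)^2F^{r-1}Q_\tau^{k-1}dt,
\]
which decreases with $\tau$ by \eqref{eq:Q}. At $\tau=\gamma$, \eqref{eq:mom}
gives $L=0$ and $dL/du=CB/\gamma$. This proves the claims about $L$.

Similarly $d\Delta/du=p^kg(\tau)$, where
\[
g(\tau)=\frac{p^{r+1}}n+E\int_\gamma^\tau F^rdt
-\frac E\tau\int_\tau^1(1-t)F^rQ_\tau^{k-1}dt .
\]
Differentiating, $g'(\tau)=EF(\tau)^r/\tau+R(\tau)$, with
\[
R(\tau)=E\int_\tau^1(1-t)F^rQ_\tau^{k-1}
\Bigl[\frac1{\tau^2}+(k-1)e^\tau\Bigl(\frac1P+\frac{1-t}{\tau F_\tau}\Bigr)\Bigr]dt .
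\]
By \eqref{eq:mom} and $A<B<\gamma$,
\[
g(\gamma)=0,\qquad
R(\gamma)=\frac{Ep^r}{n\gamma}\bigl(A+(k-1)B\bigr)\le\frac{kEp^r}n,\qquad
g'(\gamma)=\frac{Ep^rD}{n\gamma}.
\]

We claim that $u^2g'(\tau)\ge g'(\gamma)$. Put $y=(\tau-\gamma)/(1-\gamma)$. By
convexity $P\ge p+\gamma qy$, and $F(\tau)/\tau=E-(E-1)/\tau$ is increasing. So
\begin{equation}\label{eq:first}
u^2\,\frac{EF(\tau)^r}\tau\ge\frac{Ep^r}\gamma\Bigl(1+\frac{2k\gamma q}p\,y\Bigr).
\end{equation}
For $\tau<1$, the substitution $1-t=(1-\tau)x$ turns
$P^{2k}R(\tau)/(1-\tau)^3$ into
\[
E\int_0^1xF^r\Bigl[\frac{F_\tau^{k-1}}{1-\tau}
\Bigl(\frac{P^{k+1}}{\tau^2}+(k-1)e^\tau P^k\Bigr)
+(k-1)xe^\tau F_\tau^{k-2}\frac{P^{k+1}}\tau\Bigr]dx,
\]
where now $F=1-E(1-\tau)x$ and $F_\tau=1-(1-P)x$. These two quantities increase
with $\tau$, and so does $P/\tau$. Hence the integrand is non-decreasing in
$\tau$. (Its last term is absent when $k=1$.) It follows that
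\[
u^2R(\tau)\ge(1-y)^3R(\gamma)\ge(1-3y)R(\gamma).
\]
Adding \eqref{eq:first} and using Lemma \ref{lem:const}, we obtain the claim:
\[
u^2g'(\tau)-g'(\gamma)\ge kEp^r\,y\Bigl(\frac{2q}p-\frac3n\Bigr)\ge0 .
\]

Since $P/(\tau e^\tau)$ is increasing, we conclude that
\begin{equation}\label{eq:second}
u^3\frac{d^2\Delta}{du^2}=\frac{p^k}k\cdot\frac P{\tau e^\tau}\cdot u^2g'(\tau)
\ge\frac{pCD}{k\gamma^2},
\end{equation}
with equality at $u=1$. Both $\Delta$ and $(u-1)^2/(2u)$ vanish at $u=1$
together with their first derivatives, and the second derivative of the latter
is $u^{-3}$. Integrating twice proves the claims about $\Delta$.
\end{proof}

\begin{prop}\label{prop:size}
In Game II.2 with $n\ge3$, a coalition of $s\le n-1$ players can make a joint
profit against outsiders who use $\gamma_n$ if and only if $s>s_n$. This holds
for independent and for correlated deviations alike. When $s>s_n$, the maximal
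profit is attained with one member using a threshold below $\gamma_n$ and all
the others using a common threshold above $\gamma_n$.
\end{prop}
\begin{proof}
A single player cannot profit and $s_n>1$, so let $s\ge2$. By Lemma
\ref{lem:shape}, if $\min W<1/n$, then the minimum is attained at a point
$(\sigma,\tau,\dots,\tau)$ with $\sigma<\gamma<\tau$.

The first two derivatives of $\PP(x)$ with respect to $e^x$ are $x$ and
$e^{-x}$. Hence $\PP(\sigma)-p+\gamma z\ge z^2/(2E)$ for $\sigma\le\gamma$, with
an error $O(z^3)$. Put $v=(u-1)/(\gamma u)$. For all $\sigma\le\gamma\le\tau$,
\eqref{eq:split} and Lemma \ref{lem:bounds} give
\begin{equation}\label{eq:form}
W(\sigma,\tau,\dots,\tau)-\frac1n\ge
Cu\Bigl[\frac{(z-EBv)^2}{2E}+\frac E{2k}\bigl(AD-kB^2\bigr)v^2\Bigr],
\end{equation}
and the two sides differ by $o(v^2+z^2)$ as $v,z\downarrow0$. Moreover
\[
AD-kB^2=nA-(B-A)(kB+A)=B(B-A)(s_n-s).
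\]
If $s\le s_n$, the right side of \eqref{eq:form} is non-negative, so $W\ge1/n$
everywhere. If $s>s_n$, taking $z=EBv$ with $v>0$ small gives $W<1/n$.
\end{proof}

\begin{cor}\label{cor:six}
In Game II.2 with $2\le n\le6$, the threshold $\gamma_n$ guarantees a
non-negative zero-sum payoff, and the equilibrium is strong against correlated
deviations. For $n\ge7$, no strategy guarantees a non-negative zero-sum payoff,
and the equilibrium is not strong against correlated deviations.
\end{cor}
\begin{proof}
The coalition of all players cannot change its total payoff. For $n=2$ the
claims are then the equilibrium property. For $3\le n\le6$ they follow from
Proposition \ref{prop:size} and Lemma \ref{lem:sn}.

For $n\ge7$, the same results show that $n-1$ players can profit against
$\gamma_n$. If they choose the cautious member by a uniform lottery, each of them
gains. A strategy that guaranteed a non-negative zero-sum payoff would be a best
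response to rivals using $\gamma_n$. By Lemma \ref{lem:br} it would be the
threshold $\gamma_n$, which gives no such guarantee.
\end{proof}

Table \ref{tab:sn} shows $s_n$ for small $n$.
\begin{table}[h]
\centering
\caption{Approximate critical size in Game II.2}\label{tab:sn}
\begin{tabular}{ccccccccc}
$n$&3&4&5&6&7&8&9&10\\\hline
$s_n$&3.12&3.77&4.40&5.03&5.65&6.28&6.89&7.50\\\hline
least profitable size&--&--&--&--&6&7&7&8\\\hline
\end{tabular}
\end{table}

\begin{rem}
The possible loss is small: $\gamma_n$ always guarantees a zero-sum payoff above
$-1/(n-1)^2$. Indeed $g'\ge Ep^r$, so the identity in \eqref{eq:second} gives
$u\,d^2\Delta/du^2\ge pC$, and hence $\Delta\ge pC(u\log u-u+1)$. The cautious
member can remove at most the contribution $pCu$ of the draw. Thus
\[
W-1/n\ge pC(u\log u-2u+1)\ge-(e-1)p^n/n ,
\]
and the claim follows from $p^{n-1}<1/(2(n-1))$.
\end{rem}

\subsection{Coalitions without a lottery}

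The lottery in Corollary \ref{cor:six} cannot be dispensed with, because an
outsider is never behind both a cautious player and a bold one.

\begin{lem}\label{lem:between}
Let $n\ge7$. In a profile of strategies, suppose that player $o$ uses the
threshold $\gamma$, and that players $i$ and $j$ have greeds $\sigma<\gamma$ and
$\tau>\gamma$. Then $\min(U_i,U_j)\le U_o$.
\end{lem}
\begin{proof}
Keep $P=\PP(\tau)$ and $z=E-e^\sigma$, and put
\[
d=\tau-\gamma,\qquad w=e^\tau-E,\qquad T=F_\sigma(\tau),\qquad
\lambda_i=wT,\qquad\lambda_j=zP .
\]
Note that $1\ge T\ge P>p>0.6$ and $e^\sigma(\gamma-\sigma)\le z$. Also
\begin{equation}\label{eq:wr}
EF_\sigma-e^\sigma F=z\ \text{ on }[\gamma,1],\qquad
e^\tau F-EF_\tau=w\ \text{ on }[\tau,1].
\end{equation}
Let $V$ equal $\lambda_i$ if $i$ wins, $\lambda_j$ if $j$ wins,
$-\lambda_i-\lambda_j$ if $o$ wins, and $0$ otherwise. Draws pay everybody
alike, so $\EE V=\lambda_i(U_i-U_o)+\lambda_j(U_j-U_o)$. We fix the best score
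$x$ of the other $n-3$ players and show that the conditional mean of $V$ is
non-positive.

\emph{Step 1: replacing the strategies of $i$ and $j$ by the thresholds $\sigma$
and $\tau$ does not lower this mean.} Let $G$ be the distribution function of
the score of $i$, and let $h_j(y)$ be the mean of $V$ when $j$ scores $y$. We may
take $h_j$ constant on $[0,x]$. For $y>x$,
\[
h_j(y)-h_j(0)=\lambda_jF(y)G(y)-\lambda_i\int_x^yFG'
+(\lambda_i+\lambda_j)\int_x^yGF' .
\]
So $h_j$ has a non-negative jump at $x$, after which it is absolutely continuous
with
\[
h_j'=(\lambda_i+2\lambda_j)GF'+(\lambda_j-\lambda_i)FG' .
\]
The same formulas with $i$ and $j$ exchanged describe $h_i$.

$\bullet$ Suppose $\lambda_j\ge\lambda_i$. Then $h_j$ is non-decreasing, and
Lemma \ref{lem:dom} lets us give $j$ the threshold $\tau$. After this,
$h_i'\ge0$ below $\tau$. Above $\max(x,\tau)$, \eqref{eq:wr} gives
\[
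h_i'\ge2\lambda_iPE-\lambda_jw=wP(2TE-z)>0 .
\]
So we may also give $i$ the threshold $\sigma$.

$\bullet$ Suppose $\lambda_i>\lambda_j$. Then $h_i$ is non-decreasing, and we
first give $i$ the threshold $\sigma$. Now \eqref{eq:wr} gives
$h_j'\ge2\lambda_jEF_\sigma$ above $\max(x,\gamma)$, so $h_j$ is non-decreasing
if $x\ge\gamma$. If $x<\gamma$, then $h_j$ is non-increasing on $(x,\gamma]$ and
falls there by at most $\lambda_ipz=pzwT$. It does not fall below $h_j(0)$,
because
\[
h_j(\gamma)-h_j(0)\ge\lambda_jp^2-\lambda_ipz\ge pz(Pp-w)\ge0 .
\]
The last inequality follows from $\gamma w\le P-p\le Pq\le\gamma Pp$, where
$q<0.4<\gamma p$. On $[\gamma,\tau]$ the function $h_j$ rises by at least
\[
2\lambda_jE\int_\gamma^\tau F_\sigma\ge zPEdT\ge pzwT,
\]
because $F_\sigma$ is affine and positive there and $pw\le pe^\tau d\le PEd$.
Thus $h_j$ satisfies \eqref{eq:order}, and we may give $j$ the threshold $\tau$.

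\emph{Step 2: the case of thresholds.} By \eqref{eq:wr}, the conditional mean of
$V$ is now $\int_x^1\psi$, where $\psi=0$ on $(0,\sigma)$ and
\[
\psi=\begin{cases}
\lambda_iPpe^\sigma&\text{on }(\sigma,\gamma),\\
-\lambda_iPz-\lambda_jPEF_\sigma&\text{on }(\gamma,\tau),\\
zw\,(PF_\sigma-TF_\tau)&\text{on }(\tau,1).
\end{cases}
\]
The last expression is non-positive by \eqref{eq:ratio}, which settles the case
$x\ge\gamma$. If $x<\gamma$, then
\[
\int_x^1\psi\le\int_\sigma^\tau\psi\le
zwPT\Bigl[p-d-P\,\frac d{e^d-1}\Bigl(1-\frac{e^\sigma d}{2T}\Bigr)\Bigr].
\]
We have $d/(e^d-1)\ge1-d/2$, $e^\sigma d\le T$ and $P\le T\le1$. So the bracket
is at most $p-P-d/2+Ed/2$. This is negative, since $P\ge p+\gamma Ed$ and
$\gamma>1/2$.
\end{proof}

\begin{prop}\label{prop:strong}
For every $n\ge2$, the equilibrium of Game II.2 is strong against independent
deviations. In fact, any independent deviation that benefits one member of the
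coalition harms another.
\end{prop}
\begin{proof}
Suppose that one member gains and none loses. Then the coalition is proper, and
$W<1/n\le U_i$ for all its members $i$. By Corollary \ref{cor:six}, $n\ge7$. By
Lemmas \ref{lem:dom} and \ref{lem:shape}, the greeds of the members cannot all
lie in $[0,\gamma]$, nor all in $[\gamma,1]$. Lemma \ref{lem:between} then gives
a member with $U_i\le W$, a contradiction.
\end{proof}

\section{Game II.3: One player with advantage}

\begin{prop}\label{prop:mono}
For all $n\ge2$ we have $\alpha_{n-1}<\epsilon_n<\alpha_n$, where $\alpha_1=0$.
The sequences $\{\epsilon_n\}_{n\ge2}$ and $\{\delta_n\}_{n\ge2}$ are strictly
increasing.
\end{prop}
\begin{proof}
We use the equations in the proof of Proposition \ref{prop:unique}, with $K=1$.
The function $I_n(a)=\int_a^1Q_a^{n-1}$ is strictly decreasing, and
$I_n(\alpha_n)=1$; here $I_1(a)=1-a$. The pair $(a,b)=(\epsilon_n,\delta_n)$
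satisfies
\[
\int_a^1Q_a^{n-2}Q_b=1,\qquad
J_n(a,b):=\frac b{Q_a(b)^{n-1}}+\int_b^1\Bigl(\frac{F_a}{F_a(b)}\Bigr)^{n-1}=1 .
\]
We have $1\le Q_b\le Q_a$, strictly on $(b,1)$. So the first equation gives
$I_{n-1}(\epsilon_n)<1<I_n(\epsilon_n)$. This proves the first claim, and with it
$\epsilon_n<\epsilon_{n+1}$.

Next, $J_n(a,b)=\int_0^1Y^{n-1}$, where $Y=1/Q_a(b)$ on $[0,b)$ and
$Y=F_a/F_a(b)$ on $[b,1]$. As $Y$ is not constant, Jensen's inequality gives
$J_{n+1}(\epsilon_n,\delta_n)>1$. Suppose that $\delta_{n+1}\le\delta_n$, so that
$\epsilon_n<\epsilon_{n+1}<\delta_{n+1}\le\delta_n$. The monotonicity properties
of $\Phi_2=1-J_{n+1}$ then give
\[
J_{n+1}(\epsilon_{n+1},\delta_{n+1})\ge J_{n+1}(\epsilon_n,\delta_{n+1})>1,
\]
a contradiction.
\end{proof}

\begin{prop}\label{prop:adv}
In Game II.3 with $n\ge3$, any two players without advantage both gain by
lowering their thresholds by the same small amount. Moreover, no player has a
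strategy that guarantees his equilibrium payoff.
\end{prop}
\begin{proof}
The payoffs are continuously differentiable in the thresholds. Let $i,j<n$ be
distinct. At the equilibrium $\partial U_j/\partial\tau_j=0$, and by
\eqref{eq:dF}
\[
\frac{\partial U_i}{\partial\tau_j}=-\theta,\qquad
\theta:=e^{2\epsilon_n}\int_{\epsilon_n}^1(1-t)F_{\epsilon_n}^{n-3}F_{\delta_n}\,dt>0 .
\]
This proves the first claim. The payoffs add up to $1$, so
$\partial U_n/\partial\tau_j=(n-2)\theta>0$. Thus a small increase of $\tau_j$
harms player $i$, and a small decrease harms player $n$. So no equilibrium
threshold guarantees the equilibrium payoff. By Lemma \ref{lem:br}, any other
strategy earns less than that payoff against the equilibrium itself.
\end{proof}

\section{Conclusions and future perspectives}

The three no-information equilibria of \cite{Bay} are the only ones, and all
three are coalition-proof. Their resistance to binding agreements differs. In
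Game II.3 two players can already collude when $n\ge3$. In Game II.2 collusion
requires at least seven players, a coalition of more than $s_n>n/2$ of them, and
a lottery or side payments to share the profit.

We leave the following questions open.
\begin{enumerate}
\item What are the maximin value and the maximin strategies of Game II.2 for
$n\ge7$?
\item Is the equilibrium still unique when the draw prizes take three or more
values?
\item How large must a profitable coalition be if its members can see each
other's spins?
\end{enumerate}

\end{document}
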